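# Adaptive Regression on the Real Line by Successive Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** An infinitely differentiable function is observed in Gaussian noise on an equidistant grid and is to be estimated at a point. Artiles and Levit (2003) found the exact asymptotic risk of adaptive estimation in this model, when the Fourier transform of the function decreases rapidly at an unknown rate. We give a short, self-contained proof of their theorem, with the same constant, for the same functional scales and for all power losses. The estimator is obtained by projecting a number successively onto a sequence of confidence intervals. Its error obeys a pathwise inequality which yields both the exact non-parametric bound and the pseudo-parametric rate. The lower bound follows from one change of measure.

**Keywords:** Non-parametric Regression, Adaptive Estimation, Exact Constants, Confidence Intervals, Fourier Series.

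## 1 Introduction

Since the work of Lepski (1990) it has been known that unknown smoothness costs a logarithmic factor in pointwise estimation. The exact cost was later found for several families of functions; see Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). For infinitely differentiable functions in white noise this was done by Lepski and Levit (1998).

This paper concerns the discrete model

$$y_\ell=f(\ell h)+\xi_\ell,\qquad \ell\in\mathbb Z, \tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors and bin-width $h\to0$. The main result of Artiles and Levit (2003), contained in their Theorems 3, 5 and 6, is the existence of an adaptively minimax estimator of $f(x)$. It attains the parametric rate on the smoothest classes, and no other estimator with this property has an asymptotically smaller risk on a wide range of non-parametric classes. These statements are Theorems 1, 2 and 3 below.

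The original proof, which is the only one we know, has three parts. Each is replaced here by a simpler argument.

*Discretization.* Artiles and Levit use Poisson summation and carry its remainders through the later estimates. We regard the kernel weights as Fourier coefficients. The variance is then known exactly, and one tail integral bounds the whole bias. This is the classical argument for the aliasing error in sampling theory; cf. Brown (1967).

*Adaptation.* The main simplification is here. The original estimator selects a bandwidth by Lepski's pairwise tests. Its analysis needs the bias and variance of all pairwise differences, tail bounds for the selected index, and a splitting of the risk into three parts. We use a different estimator, which moves a point into each confidence interval in turn, by as little as possible. No index is selected, and these steps are replaced by Lemma 2 and the convergence of $\sum j^{-2}$.

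*Lower bound.* We keep the test functions of Artiles and Levit and the two-point principle of Lepski (1990) and Brown and Low (1996). A standard truncation of the likelihood ratio replaces the minimization of a weighted risk. A fixed multiple of the optimal bandwidth replaces two implicitly defined bandwidths.

Our estimator has several relatives. The closest is the intersection of confidence intervals rule of Goldenshluger and Nemirovski (1997), of which it is a variant; see Remark 1. Successive projections onto confidence regions were used by Alquier (2008) for density estimation in $L^2$. Belomestny and Spokoiny (2007) aggregate pointwise estimators by a different recursion. Our recursion is also familiar in the theory of hysteresis as the play operator (Krasnosel'skii and Pokrovskii, 1989). General risk bounds for adaptive estimation of linear functionals were given by Cai and Low (2005) and by Laurent, Ludeña and Prieur (2008), but they hold up to constant factors. The point of the present proof is that successive projections lose no such factor.

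Section 2 fixes the notation and Section 3 contains two lemmas. In Section 4 we define the functional scales and prove the upper and lower bounds.

## 2 The Model

We write $\mathcal F[f](t)=\int e^{\mathbf itz}f(z)\,dz$ for the Fourier transform, understood in the $L^2$ sense.

**Definition 1** *For $\alpha=(\gamma,\beta,r)\in(0,\infty)^3$, the class $\mathcal A(\alpha)$ consists of the continuous real functions $f\in L^2(\mathbb R)$ with*

$$\int\frac{\gamma}{\beta^2}\,e^{2|\gamma t|^r}\,|\mathcal F[f](t)|^2\,dt\le1. \tag{2}$$

By the Cauchy–Schwarz inequality $\mathcal F[f]$ is integrable, so $f(z)=\frac1{2\pi}\int e^{-\mathbf itz}\mathcal F[f](t)\,dt$ at every point.

Throughout, the point $x\in\mathbb R$ and the exponent $p>0$ are fixed. The variance $\sigma^2$ is known and may depend on $h$. The letter $\xi$ denotes a standard normal variable. The maximum risk of an estimator $\tilde f_h$ is

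$$R_h(\tilde f_h,\alpha)=\sup_{f\in\mathcal A(\alpha)}\mathbf E_f|\tilde f_h(x)-f(x)|^p .$$

We use the kernel estimators

$$\hat f_{h,s}(x)=h\sum_{\ell}k_s(x-\ell h)\,y_\ell,\qquad k_s(z)=\frac{\sin sz}{\pi z}=\frac1{2\pi}\int_{-s}^{s}e^{-\mathbf itz}\,dt,$$

where sums over $\mathbb Z$ are limits of symmetric partial sums. Put

$$\tau^2=\frac{\sigma^2h}{\pi},\qquad A=\log\frac{\beta^2}{\pi\gamma\sigma^2h},\qquad s_h=\frac1\gamma\Big(\frac A2\Big)^{1/r},\qquad \psi_h^2=p\,\tau^2s_h\log s_h .$$

Here $s_h=s_h(\alpha)$ is the optimal bandwidth and $\psi_h=\psi_h(\alpha)$ is the adaptive rate of Artiles and Levit. We shall always have $A>0$, and $\psi_h$ is used only when $s_h>1$. In this notation (2) becomes

$$\int e^{A(|t/s_h|^r-1)}\,|\mathcal F[f](t)|^2\,dt\le\pi^2\tau^2. \tag{3}$$

## 3 Auxiliary Results

The first lemma contains all that we need about the kernel estimators.

**Lemma 1** *Let $f\in\mathcal A(\alpha)$ and $0<s\le\pi/h$.*

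(a) *The estimator $\hat f_{h,s}(x)$ is normal with variance $\tau^2s$, and its bias $b_s$ satisfies*

$$|b_s|\le\frac1\pi\int_{|t|>s}|\mathcal F[f](t)|\,dt .$$

(b) *If $s\ge s_h$ and $rA>1$, then $b_s^2\le2\tau^2s_h/(rA-1)$.*

**Proof.** (a) Let $K$ be the $2\pi/h$-periodic function equal to $e^{-\mathbf itx}\mathbb 1_{\{|t|\le s\}}$ on $[-\pi/h,\pi/h)$. Its Fourier series is $\sum c_\ell e^{-\mathbf it\ell h}$, where

$$c_\ell=\frac h{2\pi}\int_{-s}^se^{-\mathbf it(x-\ell h)}\,dt=h\,k_s(x-\ell h).$$

Parseval's identity gives $\sum c_\ell^2=hs/\pi$. Hence $\sum c_\ell\xi_\ell$ converges almost surely and is $\mathcal N(0,\tau^2s)$.

The Fourier partial sums of a periodic function of bounded variation are uniformly bounded and converge to it at its points of continuity (Zygmund, 1959, Chs. II–III). Fourier inversion and dominated convergence therefore give

$$b_s=\sum_\ell c_\ell f(\ell h)-f(x)=\frac1{2\pi}\int\big(K(t)-e^{-\mathbf itx}\big)\mathcal F[f](t)\,dt .$$

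The difference in parentheses vanishes for $|t|<s$ and has modulus at most $2$.

(b) Apply the Cauchy–Schwarz inequality, (3), and $v^r-1\ge r\log v$:

$$b_s^2\le2\tau^2s_h\int_1^\infty e^{-A(v^r-1)}\,dv\le2\tau^2s_h\int_1^\infty v^{-rA}\,dv=\frac{2\tau^2s_h}{rA-1}.\qquad\square$$

The second lemma is deterministic.

**Lemma 2** *Let $I_1,\dots,I_N$ be non-empty closed intervals. Let $T_0\in\mathbb R$, and let $T_j$ be the point of $I_j$ nearest to $T_{j-1}$. Then for every $\theta\in\mathbb R$ and $1\le m\le N$,*

$$|T_N-\theta|\le\max\big\{|T_m-\theta|,\ \operatorname{dist}(\theta,I_{m+1}),\dots,\operatorname{dist}(\theta,I_N)\big\}.$$

**Proof.** The point $T_j$ lies between $T_{j-1}$ and any point of $I_j$, in particular the one nearest to $\theta$. Thus $|T_j-\theta|\le\max\{|T_{j-1}-\theta|,\operatorname{dist}(\theta,I_j)\}$. Apply this for $j=m+1,\dots,N$. $\square$

## 4 Adaptive Minimax Regression

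### 4.1 Functional Scales and Optimality

A *scale* is a family of non-empty sets $\mathcal K_h\subset(0,\infty)^3$. Limits are taken as $h\to0$, and "uniformly" refers to $\alpha\in\mathcal K_h$. The following definitions are those of Artiles and Levit (2003), in the notation of Section 2.

**Definition 2** *A scale is regular if there are constants $0<r_-\le r_+<\infty$ and $0<\delta<1$ such that $r_-\le r\le r_+$ on $\mathcal K_h$ for small $h$, and*

$$A\to\infty,\qquad h^{1-\delta}s_h\to0\qquad\text{uniformly.}$$

*A regular scale is pseudo-parametric (RPP) if $s_h=O(1)$ uniformly, and non-parametric (RNP) if $s_h\to\infty$ uniformly.*

Let $\mathcal F_p$ be the class of estimators such that $\sup_{\alpha\in\mathcal K_h}R_h(\tilde f_h,\alpha)=O(\tau^p)$ on every RPP scale. Let $\mathcal F_p^0$ be the class of estimators such that $\mathbf E_0|\tilde f_h(x)|^p=O(\tau^p)$. Then $\mathcal F_p\subset\mathcal F_p^0$, because every $\mathcal A(\alpha)$ contains the zero function and RPP scales exist. For an example, take $r=1$ and $\gamma=\log(1/h)$, and choose $\beta$ so that $A=2\gamma$.

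**Definition 3** *An estimator $\hat f_h\in\mathcal F_p$ is $(p,\mathcal K_h,\mathcal F_p)$-adaptively minimax at $x$ if every $\tilde f_h\in\mathcal F_p$ satisfies*

$$\limsup_{h\to0}\ \sup_{\alpha\in\mathcal K_h}\frac{R_h(\hat f_h,\alpha)}{R_h(\tilde f_h,\alpha)}\le1 .$$

### 4.2 The Projection Estimator: Upper Bound

**Theorem 1** *For every $p>0$ there is an estimator $\hat f_h$, not depending on the scale, such that at every $x\in\mathbb R$ we have $\hat f_h\in\mathcal F_p$ and, on every RNP scale,*

$$\limsup_{h\to0}\ \sup_{\alpha\in\mathcal K_h}\psi_h^{-p}R_h(\hat f_h,\alpha)\le1 .$$

**The estimator.** For $j\ge1$ define bandwidths and thresholds by

$$u_j=e^{\sqrt j},\qquad\lambda_j=(p\log u_j+4\log j)^{1/2}.$$

These are slight variants of the choices of Artiles and Levit. For $h\le1$, let $N$ be the largest $j$ with $u_j\le\pi/h$, and put

$$I_j=\big\{v\in\mathbb R:\ |v-\hat f_{h,u_j}(x)|\le\tau\sqrt{u_j}\,\lambda_j\big\},\qquad1\le j\le N.$$

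Start from $T_0=0$, let $T_j$ be the point of $I_j$ nearest to $T_{j-1}$, and set $\hat f_h(x)=T_N$.

**Proof.** Fix a regular scale. Take $h\le1$ so small that $hs_h\le1$ and $rA\ge3$ on $\mathcal K_h$. Let $\alpha\in\mathcal K_h$ and $f\in\mathcal A(\alpha)$, and let $m\ge1$ be the first index with $u_m\ge s_h$. Since $u_1=e$ and $u_{j+1}\le eu_j$,

$$u_m\le e\max(1,s_h)\le\pi/h, \tag{4}$$

so $m\le N$. By Lemma 1, for $m\le j\le N$,

$$\hat f_{h,u_j}(x)-f(x)=b_{u_j}+\tau\sqrt{u_j}\,\eta_j,\qquad|b_{u_j}|\le\tau\sqrt{u_m},\qquad\eta_j\sim\mathcal N(0,1).$$

Put $M=\max_{m\le j\le N}\sqrt{u_j}\,(|\eta_j|-\lambda_j)_+$. The definition of the intervals and the inclusion $T_m\in I_m$ give

$$|T_m-f(x)|\le\tau\sqrt{u_m}\,(\lambda_m+1+|\eta_m|),\qquad\operatorname{dist}(f(x),I_j)\le\tau\sqrt{u_m}+\tau M\quad(j>m).$$

As $u_m\ge1$, Lemma 2 yields the pathwise inequality

$$|\hat f_h(x)-f(x)|\le\tau\sqrt{u_m}\,(\lambda_m+V),\qquad V=1+|\eta_m|+M. \tag{5}$$

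For $\lambda\ge0$ we have

$$\mathbf E(|\xi|-\lambda)_+^p=\sqrt{2/\pi}\int_0^\infty v^pe^{-(v+\lambda)^2/2}\,dv\le e^{-\lambda^2/2}\,\mathbf E|\xi|^p .$$

Bounding the maximum in $M^p$ by a sum, we obtain

$$\mathbf E_fM^p\le\mathbf E|\xi|^p\sum_{j\ge1}u_j^{p/2}e^{-\lambda_j^2/2}=\mathbf E|\xi|^p\sum_{j\ge1}j^{-2}.$$

Thus $\mathbf E_fV^p$ is bounded by a constant depending only on $p$.

On an RPP scale, $m$ is bounded by (4). Hence (5) bounds the risk by $O(\tau^p)$ uniformly, and $\hat f_h\in\mathcal F_p$.

On an RNP scale, $m\to\infty$ uniformly. Then $1\le u_m/s_h\le u_m/u_{m-1}\to1$ and $\lambda_m^2=p\sqrt m+4\log m\sim p\log s_h$. Therefore $\tau\sqrt{u_m}\,\lambda_m\sim\psi_h$, and (5) gives

$$\psi_h^{-p}\,\mathbf E_f|\hat f_h(x)-f(x)|^p\le(1+o(1))\,\mathbf E_f(1+V/\lambda_m)^p=1+o(1)$$

uniformly in $\alpha$ and $f$. The last step uses Minkowski's inequality if $p\ge1$, and $(1+v)^p\le1+v^p$ if $p<1$. $\square$

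**Remark 1** If $I_j\cap\dots\cap I_N$ contains a point $\theta$, then $T_j,\dots,T_N$ move monotonically towards $\theta$ without passing it, so $T_N$ lies in this intersection. The estimator thus picks a particular point in the intersection used by Goldenshluger and Nemirovski (1997). With this choice, an interval that misses $f(x)$ costs at most the distance by which it misses. This is why no exceptional event has to be treated separately.

### 4.3 Lower Bound and Adaptive Optimality

**Theorem 2** *Let $\mathcal K_h$ be an RNP scale such that*

$$\frac{r(\gamma s_h)^r}{\log\log s_h}\to\infty\qquad\text{uniformly.} \tag{6}$$

*Then every $\tilde f_h\in\mathcal F_p^0$ satisfies*

$$\liminf_{h\to0}\ \inf_{\alpha\in\mathcal K_h}\psi_h^{-p}R_h(\tilde f_h,\alpha)\ge1 .$$

Since $r(\gamma s_h)^r=rA/2$, condition (6) says that $A/\log\log s_h\to\infty$ uniformly.

For $0<s\le\pi/h$ and $d\in\mathbb R$, consider the function

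$$g(z)=g_{d,s}(z)=\frac{\pi\tau d}{\sqrt s}\,k_s(x-z),\qquad\text{for which}\quad g(x)=\tau d\sqrt s .$$

Its Fourier transform has modulus $\pi\tau|d|/\sqrt s$ on $[-s,s]$ and vanishes elsewhere. By (3), $g\in\mathcal A(\alpha)$ if and only if

$$2d^2\int_0^1e^{A((vs/s_h)^r-1)}\,dv\le1. \tag{7}$$

**Lemma 3** *Let $\tilde f_h\in\mathcal F_p^0$ and fix $0<\rho<1$. Let $s\le\pi/h$ and $d$ depend on $h$ in such a way that $d\to\infty$ and $d^2\le\rho\,p\log s$. Then, for $g=g_{d,s}$,*

$$\mathbf E_g|\tilde f_h(x)-g(x)|^p\ge(1-o(1))\,g(x)^p .$$

**Proof.** The identity $\sum c_\ell^2=hs/\pi$ from the proof of Lemma 1 gives $\sigma^{-2}\sum g(\ell h)^2=d^2$. By the Cameron–Martin formula for a square-summable shift of a Gaussian sequence (Kuo, 1975, Ch. II),

$$L=\frac{d\mathbf P_g}{d\mathbf P_0}=\exp\Big\{\sigma^{-2}\sum_\ell g(\ell h)y_\ell-\frac{d^2}2\Big\}.$$

Under $\mathbf P_g$, therefore, $\log L$ is distributed as $d^2/2+d\xi$.

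Let $D=\{|\tilde f_h(x)|>\tau\sqrt{sd}\}$. Markov's inequality gives $\mathbf P_0(D)=O((sd)^{-p/2})$. Since $\log s^{p/2}\ge d^2/(2\rho)$,

$$\mathbf P_g(D)\le s^{p/2}\,\mathbf P_0(D)+\mathbf P_g(L>s^{p/2})\le O(d^{-p/2})+\mathbf P\Big(\xi>\frac{1-\rho}{2\rho}\,d\Big)\to0 .$$

Outside $D$ we have $|\tilde f_h(x)-g(x)|\ge(1-d^{-1/2})\,g(x)$, and the lemma follows. $\square$

**Proof of Theorem 2.** It suffices to prove the bound along an arbitrary choice of $\alpha=\alpha_h\in\mathcal K_h$. Fix $0<\rho<1$ and take

$$s=\rho s_h,\qquad d=(\rho\,p\log s)^{1/2}.$$

For small $h$ we have $s\le\pi/h$, and the left side of (7) is at most

$$2p\exp\big\{\log\log s_h-(1-\rho^{r_-})A\big\}.$$

This tends to zero by (6), so $g_{d,s}\in\mathcal A(\alpha)$ for small $h$. Moreover $g_{d,s}(x)/\psi_h\to\rho$. Lemma 3 now gives $\liminf\psi_h^{-p}R_h(\tilde f_h,\alpha)\ge\rho^p$. Let $\rho\uparrow1$. $\square$

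Together the two bounds give the main result.

**Theorem 3** *Let $p>0$ and $x\in\mathbb R$. Any estimator with the properties in Theorem 1 is $(p,\mathcal K_h,\mathcal F_p)$-adaptively minimax at $x$ on every RNP scale satisfying (6). In particular, this holds on every RNP scale for which, with some $0<\delta<1$,*

$$\liminf_{h\to0}\ \inf_{\alpha\in\mathcal K_h}\frac{\beta^2}{\gamma\sigma^2h^{1-\delta}}>0. \tag{8}$$

**Proof.** The first assertion follows from Theorems 1 and 2, since $\mathcal F_p\subset\mathcal F_p^0$. Under (8) we have $A\ge\delta\log(1/h)-O(1)$ uniformly, while regularity gives $s_h\le1/h$ for small $h$. Hence (6) holds. $\square$

**Remark 2** Artiles and Levit reach their lower bound by way of an intermediate result, their Theorem 4. It was not needed above, but it also follows from Lemma 3. It states that on any RNP scale the conclusion of Theorem 2 holds with $\tau\phi\sqrt s$ in place of $\psi_h$, provided that

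$$s\le s_h,\qquad\phi\to\infty\ \text{uniformly},\qquad\phi^2\le\min(p\log s,\ rB/4),\quad\text{where } B=2(\gamma s)^r .$$

To see this, take $d=\rho\phi$. Since $B\le A$ and $B\to\infty$, the left side of (7) is at most

$$\frac{rB}2\int_0^1e^{-B(1-v^r)}\,dv\le\frac{rB}2\,e^{-B/2}+\frac12\int_0^{B/2}e^{-z}\Big(1-\frac zB\Big)^{1/r-1}dz\to\frac12 .$$

Here we split the integral at $v^r=1/2$ and substituted $z=B(1-v^r)$; the last integrand is dominated by $2e^{-z}$. Thus $g_{d,s}\in\mathcal A(\alpha)$ for small $h$. Apply Lemma 3 and let $\rho\uparrow1$.
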